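# Exact Class-Specific Screening for Joint Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to split joint graphical lasso, with $K$ classes and $p$ variables, into the smallest possible blocks in every class. Tang, Yang, Peng and Xu proved a necessary condition and a different sufficient condition for such a split, and their hybrid algorithm finds the finest split satisfying the sufficient one. That split can have blocks of size $p-1$ or more when no true block exceeds size 3. We give one condition that is both necessary and sufficient, and derive a closed-form rule that always refines the hybrid rule. Our main result is a randomized algorithm that finds and certifies the true blocks, for both the group and the fused penalties. If the largest true block has size $m$, the algorithm takes $\tilde O(Kp^2+Kpm^2)$ operations, up to a polynomial in the conditioning of the solution. It needs only the absence of exact ties, which holds almost surely for continuous data. A reduction from triangle detection shows that the dependence on $p$ and $m$ is conditionally optimal for combinatorial algorithms.

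## 1 Introduction

Graphical lasso estimates a sparse precision matrix from an empirical covariance matrix. For a single class, thresholding the covariance matrix reveals exactly the connected components of the estimate [1,2]. After $O(p^2)$ work, the cost of the problem therefore depends on the sizes of these components. Under further assumptions, thresholding also reveals the individual edges [3].

Joint graphical lasso estimates several related precision matrices together. Exact thresholding rules are known when all classes must share one partition. They were proved in [4] for the group penalty and the two-class fused penalty, in [5] for the sequential fused penalty, and recently in [6] for the all-pairs fused penalty. A shared partition can be trivial even when each class has only small components. Tang et al. [7] therefore allowed a different partition in each class, for the group penalty. To our knowledge, theirs is still the strongest thresholding rule of this kind. They left a gap between their necessary and sufficient conditions, and suggested a fused version and a dynamic version as extensions.

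This paper replaces their guarantee, the finest partition *satisfying a sufficient condition*, by the finest feasible partition itself. We first close the gap between the two conditions (Theorem 1) and obtain a stronger closed-form rule (Theorem 2). We then compute the true partition at a cost governed by the true blocks (Theorems 3 and 4). For well-conditioned solutions with blocks of size at most $\sqrt p$, this cost is nearly linear in the size of the input. In comparison, the ADMM solver of [7] can need order $p^3$ operations per iteration on such inputs, even after hybrid screening. Finally, we give evidence that no $O(Kp^2)$ rule is exact on all inputs (Theorem 5).

Our algorithm builds on Peaceman–Rachford splitting [8], CountSketch [9], hard thresholding with an enlarged support [10] and randomized coordinate descent [11]. Recovering a nearly sparse matrix function row by row from matrix–vector products appears in [12]. Screening with a certified neighborhood of the solution is the idea behind safe rules [13]. What we add is an iteration that combines these tools so that it stays sparse and contracts from the first step, without knowing the blocks. Most proofs are in the supplementary material at the end of the paper.

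## 2 Notation and Definition

For a tuple $X=(X^{(1)},\dots,X^{(K)})$ of $p\times p$ matrices, $X_{ij}\in\mathbb R^K$ collects the $(i,j)$ entries. Matrix operations act class by class, and $\operatorname{sym}X=(X+X^\top)/2$. The norm $\|\cdot\|$ is the Euclidean norm of all entries, and $\|\cdot\|_{\rm op}$ is the largest spectral norm over the classes. The empirical covariance matrices $S^{(k)}$ are positive semidefinite. We write $\hat\Theta$ for the solution of joint graphical lasso and $\hat W=\hat\Theta^{-1}$.

**Feasible partition.** A non-uniform partition $\mathcal P$, or simply a partition, consists of one partition $\mathcal P^{(k)}$ of the variable set $\mathcal V$ for each class. Class $k$ *separates* two variables if they lie in different blocks of $\mathcal P^{(k)}$. We write $\mathcal P\preccurlyeq\mathcal Q$ if $\mathcal P^{(k)}$ refines $\mathcal Q^{(k)}$ for all $k$. Following [7], $\boxplus^{(k)}$ is the partition into connected components of the support of $\hat\Theta^{(k)}$. We put $\boxplus=(\boxplus^{(1)},\dots,\boxplus^{(K)})$ and call $\mathcal P$ *feasible* if $\boxplus\preccurlyeq\mathcal P$.

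**Parameters of the solution.** Let
$$m=\max_k\max_{C\in\boxplus^{(k)}}|C|,\qquad s=\sum_k\sum_{C\in\boxplus^{(k)}}|C|^2,\qquad \kappa=\max\{\|\hat\Theta\|_{\rm op},\|\hat W\|_{\rm op}\}.$$
Then $Kp\le s\le Kpm$ and $\kappa\ge1$. Our algorithms are not given these numbers.

**Cost model.** We count real arithmetic operations, comparisons, square roots and random draws. As in [7], an eigendecomposition of an $n\times n$ matrix is charged $O(n^3)$.

## 3 Joint Graphical Lasso

The problem is to minimize, over positive definite tuples,
$$\sum_k\Big[-\log\det\Theta^{(k)}+\operatorname{tr}(S^{(k)}\Theta^{(k)})\Big]+P(\Theta),\qquad P(\Theta)=\lambda_0\sum_{k,i}|\Theta^{(k)}_{ii}|+\sum_{i\ne j}h(\Theta_{ij}).\tag{1}$$
Here $h(\theta)=\lambda_1\|\theta\|_1+\lambda_2J(\theta)$ with $\lambda_1,\lambda_2>0$. The *group* penalty is $J(\theta)=\|\theta\|$. The *fused* penalties are $J(\theta)=\sum|\theta_k-\theta_l|$, summed over consecutive classes or over all pairs of classes. The diagonal may be penalized or not, so $\lambda_0\in\{0,\lambda_1\}$.

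We assume $d_i^{(k)}:=S^{(k)}_{ii}+\lambda_0>0$. Then the minimizer exists and is unique, and it is characterized by
$$\hat W^{(k)}_{ii}=d^{(k)}_i,\qquad \hat W_{ij}-S_{ij}\in\partial h(\hat\Theta_{ij})\quad(i\ne j).\tag{2}$$

Define $\phi(g)=\big(\sum_k(|g_k|-\lambda_1)_+^2\big)^{1/2}$, the distance from $g$ to the cube $[-\lambda_1,\lambda_1]^K$. For the group penalty, $h$ is the support function of $\{\phi\le\lambda_2\}$, so
$$\partial h(\theta)=\{g:\ \phi(g)\le\lambda_2,\ \langle g,\theta\rangle=h(\theta)\}.\tag{3}$$
Sections 4, 5 and 7 concern the group penalty. Section 6 covers all three penalties.

## 4 Hybrid Thresholding

Call a pair $i\ne j$ *critical* for $\mathcal P$ if $|S^{(k)}_{ij}|>\lambda_1$ in some class $k$ that separates it. The sufficient condition of [7, Theorem 3] can be written as
$$\text{every critical pair is separated in all classes and has }\phi(S_{ij})\le\lambda_2.\tag{4}$$
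The hybrid algorithm returns the finest partition $\mathcal H$ satisfying (4) [7, Theorem 4]. Under (4), a merge in one class can force a merge in another. The following example shows that one unnecessary merge can spread through the whole problem.

**Example.** Let $K=2$, $\mathcal V=\{0,\dots,p-1\}$ with $p\ge16$, $\lambda_1=0.1$, $\lambda_2=0.02$, and all $d_i^{(k)}=1$. Fix $t\in\{0.13,0.2\}$. A *strong* entry of $S$ equals $t$, a *weak* entry equals $0.11$, and all other off-diagonal entries are zero.

- The pairs $\{0,1\}$ and $\{0,2\}$ are strong in class 1, and $\{1,2\}$ is weak in class 2.
- For $2\le j\le p-2$, the pair $\{j,j+1\}$ is strong in class 1 if $j$ is odd and in class 2 if $j$ is even. The pair $\{j-1,j+1\}$ is weak in the other class.

Both matrices are diagonally dominant. Condition (4) joins each strong pair in its own class. It also joins each weak pair in its own class once the other class joins it. Thus both classes join $1$ and $2$. If both join $1,\dots,j$, the strong pair $\{j,j+1\}$ adds $j+1$ in one class, and the weak pair $\{j-1,j+1\}$ then adds it in the other. So $\mathcal H$ has a block containing $\{1,\dots,p-1\}$ in each class.

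Now put $w=t-0.12$. Let $W$ have unit diagonal, the value $w$ at strong entries, the value $w^2$ at $\{1,2\}$ in class 1, and zeros elsewhere. Off the diagonal, $W^{-1}$ equals $-w/(1-w^2)$ at strong entries and vanishes elsewhere. At a strong pair, $W_{ij}-S_{ij}$ has the single nonzero coordinate $-(\lambda_1+\lambda_2)$. At every other pair, $\phi(W_{ij}-S_{ij})\le0.01$. Hence (2) holds, and the true blocks are the components formed by the strong pairs. In particular $m=3$ and $\kappa\le2$.

## 5 Non-uniform Thresholding

Let $\Theta^{\mathcal P}$ minimize (1) among tuples that are block diagonal along $\mathcal P$, and let $W^{\mathcal P}$ be its inverse. Both depend only on the entries of $S$ inside the blocks. The optimality conditions give an exact test of feasibility.

**Theorem 1.** *A partition $\mathcal P$ is feasible if and only if*
$$\phi(S_{ij}-W^{\mathcal P}_{ij})\le\lambda_2\quad\text{for every critical pair.}\tag{5}$$

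*Proof.* Feasibility means $\Theta^{\mathcal P}=\hat\Theta$. Fix $i\ne j$, and let $\theta=\Theta^{\mathcal P}_{ij}$ and $g=W^{\mathcal P}_{ij}-S_{ij}$. Optimality in the restricted problem gives the diagonal part of (2). It also gives some $g'\in\partial h(\theta)$ that agrees with $g$ in all non-separating classes. In a separating class, $\theta_k=0$ and $g_k=-S^{(k)}_{ij}$. Hence $\langle g,\theta\rangle=\langle g',\theta\rangle=h(\theta)$. By (3), condition (2) holds exactly when $\phi(g)\le\lambda_2$ for every pair. For a non-critical pair this is automatic, because $\phi(g)\le\phi(g')\le\lambda_2$. ∎

Theorem 1 contains both conditions of [7]. A pair separated in all classes has $W^{\mathcal P}_{ij}=0$, so (4) implies (5). Conversely, (5) forces $\phi(S_{ij})\le\lambda_2$ for such a pair, and $|S^{(k)}_{ij}|\le\lambda_1+\lambda_2$ in any separating class. If $\theta\ne0$, its nonzero coordinates already contribute $\lambda_2^2$ to $\phi(g)^2$, and the last bound drops to $\lambda_1$. This is the necessary condition [7, Theorem 2].

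To get a rule that requires no optimization, we bound $W^{\mathcal P}$ from the data. For $C\subseteq\mathcal V$, define
$$a^{(k)}(C)^2=\sum_{i\in C}\ \sum_{j\in C\setminus\{i\}}\frac{(|S^{(k)}_{ij}|-\lambda_1)_+^2}{d_i^{(k)}d_j^{(k)}}.$$
Round $\max\{a^{(k)}(C),1/p\}$ up to a power of two, cap it at 1, and call the result $\bar a^{(k)}(C)$. If $i,j$ lie in one block $C$ of $\mathcal P^{(k)}$, set $\rho^{(k)}_{ij}=\bar a^{(k)}(C)\,(d^{(k)}_id^{(k)}_j)^{1/2}$. Otherwise set $\rho^{(k)}_{ij}=0$. With absolute values taken coordinatewise, our closed-form condition is
$$\phi(|S_{ij}|+\rho_{ij})\le\lambda_2\quad\text{for every critical pair.}\tag{6}$$

> **Algorithm 1 (static screening).** Start from singletons in every class. While some unprocessed pair has $\phi(|S_{ij}|+\rho_{ij})>\lambda_2$, process it: merge the blocks of $i$ and $j$ in every class with $|S^{(k)}_{ij}|>\lambda_1$, and update $\rho$.

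**Theorem 2.** *Condition (4) implies (6), and (6) implies feasibility. Algorithm 1 returns the finest partition $\mathcal A$ satisfying (6), in $O(Kp^2\log p)$ operations. Thus $\boxplus\preccurlyeq\mathcal A\preccurlyeq\mathcal H$ on every input.*

In the Example with $t=0.13$, the critical pairs of $\boxplus$ are the weak pairs. Only $\{1,2\}$ has $\rho_{ij}\ne0$, and there $a^{(1)}=0.06$ and $\bar a^{(1)}=1/16<\lambda_1$. So $\boxplus$ satisfies (6), and $\mathcal A=\boxplus$. The eigendecomposition cost of an ADMM iteration falls from order $p^3$ to order $p$.

With $t=0.2$, any block containing a strong pair has $\bar a>\lambda_1+\lambda_2$, so the merges spread as before. The next section handles this case too.

## 6 Exact Screening

Let $\hat Z=\hat\Theta-\hat W$ and $\hat Y=\hat\Theta+\hat W$. Inversion preserves blocks, so both tuples are block diagonal along $\boxplus$. Each has at most $m$ nonzero entries per row and at most $s$ in total. For symmetric tuples define
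$$R(Z)=(Z^2+4I)^{1/2},\qquad Q(Y)=2\operatorname{prox}_P(Y-S)-Y,$$
where $\operatorname{prox}_f(y)=\arg\min_x\{f(x)+\frac12\|x-y\|^2\}$. Condition (2) says that $\hat\Theta=\operatorname{prox}_P(\hat Y-S)$. Therefore $R(\hat Z)=\hat Y$ and $Q(\hat Y)=\hat Z$. The map $Q\circ R$ is the Peaceman–Rachford iteration for (1).

**Scores.** Off the diagonal, $\operatorname{prox}_P$ applies $\operatorname{prox}_h$ to each pair. Let $\operatorname{soft}$ denote soft thresholding at $\lambda_1$. We use two known formulas.

- For the group penalty, $\operatorname{prox}_h(y)=(1-\lambda_2/\phi(y))_+\operatorname{soft}(y)$ [4].
- For the fused penalties, $\operatorname{prox}_h=\operatorname{soft}\circ\operatorname{prox}_{\lambda_2J}$ [14; 6, Proposition 1]. It takes $O(K\log 2K)$ operations, by [15] in the sequential case and by sorting and isotonic regression in the all-pairs case.

Define the score
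$$\sigma_k(y)=\begin{cases}\min\{|y_k|-\lambda_1,\ \phi(y)-\lambda_2\}&\text{(group)},\\ |\operatorname{prox}_{\lambda_2J}(y)_k|-\lambda_1&\text{(fused)}.\end{cases}$$
It is 1-Lipschitz, and it is positive exactly when $\operatorname{prox}_h(y)_k\ne0$.

Let $\mathcal C_t(Y)$ be the partition whose class $k$ consists of the components of the graph $\{ij:\sigma_k(Y_{ij}-S_{ij})>t\}$. Write $\boxplus_t=\mathcal C_t(\hat Y)$, so that $\boxplus_0=\boxplus$. The *margin* is
$$\delta=\sup\{t\in[0,1]:\boxplus_t=\boxplus_{-t}\}.$$
It vanishes only if a score between two different true blocks is exactly zero.

**A sparse iteration.** Evaluating $R$ directly costs $O(p^3)$ per class. We instead keep the iterates sparse and recover the large entries of $R$ from matrix–vector products. Sparsifying can create large singular values, which would make those products expensive, so we first damp them with a rational filter.

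A *trial* takes guesses $\bar\kappa,\bar m,\bar s$ and an integer precision $N\ge1$. It uses the constants
$$c=2\bar\kappa,\qquad B=c\sqrt N,\qquad\gamma=\frac2{B^2+4},\qquad\eta=\frac\gamma6,\qquad\xi=\frac{25\bar\kappa\sqrt{Kp}}{\gamma\,2^N},$$
$$r=\lceil\bar m(1+\eta^{-2})\rceil,\qquad r'=\lceil\bar s(1+\eta^{-2})\rceil,\qquad b=\lceil16(r+\bar m)\eta^{-2}\rceil.$$
For $Z$ not necessarily symmetric, define
$$U=I-c^2(Z^\top Z+c^2I)^{-1},\qquad\Psi(Z)=Z(I-U^N),\qquad G(Z)=R(\operatorname{sym}\Psi(Z)).$$
These matrices are never formed explicitly.

> **Algorithm 2 (one trial).** Set $Z=0$ and repeat steps 1–3 for $T=\lceil2N/\gamma\rceil$ rounds.
>
> 1. Estimate the entries of $G(Z)$ by CountSketch with $b$ buckets (Lemma 7). Keep the $r$ entries of largest magnitude in each row, and call the result $Y$.
> 2. Compute $Q(\operatorname{sym}Y)$. Keep its $r'$ entries of largest magnitude over all classes.
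> 3. Scale each column of norm greater than $\bar\kappa$ down to norm $\bar\kappa$. This gives the new $Z$.
>
> Then finish as follows.
>
> 4. Symmetrize $Z$ and set to zero all entries of magnitude at most $\xi$.
> 5. Compute $Y=R(Z)$ by eigendecomposition on the connected components of $Z$. Set $\tau=(\|Z\|+3)^2\,\|Z-Q(Y)\|$.
> 6. Return $\tau$, $\Theta=(Y+Z)/2$, $\mathcal L=\mathcal C_\tau(Y)$ and $\mathcal U=\mathcal C_{-\tau}(Y)$.

The full algorithm runs in stages $\ell=1,2,\dots$. Stage $\ell$ runs one trial for each quadruple $(\bar\kappa,\bar m,\bar s,N)\in\{1,2,4,\dots,2^\ell\}^4$, and aborts any trial that reaches $2^\ell$ operations. Our main result is the following.

**Theorem 3.** *Consider (1) with the group penalty or either fused penalty.*

*(a) Let $0<\varepsilon\le1$, and stop at the first trial with $\tau\le\varepsilon/2$. On every input, the output satisfies*
$$\Theta\succ0,\qquad\|\Theta-\hat\Theta\|\le\varepsilon,\qquad\boxplus_\varepsilon\preccurlyeq\mathcal L\preccurlyeq\boxplus\preccurlyeq\mathcal U\preccurlyeq\boxplus_{-\varepsilon}.$$
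*The expected number of operations is*
$$\tilde O\big(\kappa^2Kp^2+\kappa^{16}\,m\,s\big),\tag{7}$$
*where $\tilde O$ hides a fixed power of $\log(2\kappa Kp/\varepsilon)$ and $ms\le Kpm^2$.*

*(b) Stop instead at the first trial with $\tau\le1$ and $\mathcal L=\mathcal U$. Then $\mathcal L$ is exactly the finest feasible partition $\boxplus$. If $\delta>0$, the expected number of operations is (7) with $\varepsilon=\delta/2$.*

Randomness affects only the running time, and the margin enters only through a logarithm. For the Example, with either value of $t$, we have $\delta\ge0.01$, so the algorithm finds $\boxplus$ and solves the problem in $\tilde O(p^2)$ operations.

A positive margin is typical, even with far fewer observations than variables.

**Theorem 4.** *Fix $\lambda_1,\lambda_2$ and any of the three penalties. Let $S^{(k)}$ be the centered empirical covariance matrix of $n_k\ge3$ observations, and suppose the whole dataset has a joint density. Then $\delta>0$ almost surely.*

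## 7 Hardness Results

For one class, exact screening costs $O(p^2)$ whatever the block sizes. With two classes, the same task already encodes triangle detection. Reductions from this problem were used for spectral computations in [16].

**Theorem 5.** *(a) From a tripartite graph on $p$ vertices, with $p$ sufficiently large, one can build in $O(p^2)$ operations a two-class group instance in which $\hat\Theta^{(2)}$ is diagonal if and only if the graph has no triangle. If there is no triangle, then $\kappa\le2$, $\delta\ge p^{-8}/8$, and $m$ is at most the size of the largest component of the graph.*

*(b) Fix $1/2<\alpha\le1$ and $0<\beta\le2\alpha-1$. Suppose an algorithm for $\boxplus$ never errs, and takes expected time $O(p^{1+2\alpha-\beta})$ whenever $K=2$, $m\le p^\alpha$, $\kappa\le2$ and $\delta\ge p^{-8}/8$. Then triangles in $n$-vertex graphs can be detected with bounded error in time $O(n^{3-\beta})$.*

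Taking $\alpha=\beta=1$, an exact $O(p^2)$ rule would detect triangles in quadratic time. No such algorithm is known, even with fast matrix multiplication.

On the inputs in (b), Theorem 3 takes $\tilde O(p^{1+2\alpha})$ operations. The combinatorial Boolean matrix multiplication conjecture excludes truly subcubic combinatorial triangle detection [17]. Under that conjecture, our exponent is optimal among combinatorial algorithms. For $m\le\sqrt p$, the bound matches the input size up to logarithms and the dependence on $\kappa$.

## 8 Conclusion and Discussion

This paper has characterized the feasible non-uniform partitions of group graphical lasso and strengthened hybrid thresholding at a logarithmic extra cost. It has also shown how to compute the finest feasible partition, for group and fused penalties, at a cost governed by the true blocks.

The results are theoretical. Algorithm 1 can directly replace hybrid thresholding, but the constants and the power of $\kappa$ in Algorithm 2 are large, and we make no claim about its practical speed. When $\delta=0$, we guarantee only the enclosure in Theorem 3(a). Finally, $ms$ has the same order as $\sum_k\sum_C|C|^3$ when the blocks have comparable sizes, but it can be larger otherwise. We do not know whether that sum can always replace $ms$ in (7).

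## Supplementary Material

### A Proof of Theorem 2

Let $A$ be symmetric with trace zero and $a=\|A\|<1$. Since $|\operatorname{tr}A^l|\le a^l$ for $l\ge2$,
$$\log\det(I+A)\ge-\sum_{l\ge2}\frac{a^l}{l}=a+\log(1-a)\ge\log(1-a^2).\tag{8}$$

**Lemma 1.** *For every partition $\mathcal P$ and all $i\ne j$, we have $|W^{\mathcal P}_{ij}|\le\rho_{ij}$ coordinatewise.*

*Proof.* Separated entries vanish. Fix a class and one of its blocks $C$, and drop the class index. Let $\Theta$ and $W$ be the corresponding blocks of $\Theta^{\mathcal P}$ and $W^{\mathcal P}$. Since $W\succ0$ has diagonal $d$, we have $|W_{ij}|\le\sqrt{d_id_j}$. So we may assume $a=a(C)<1$.

Let $W^0$ have diagonal $d$ and off-diagonal entries $\operatorname{soft}(S_{ij})$. Scaled to unit diagonal, it is $I+A$ with $\|A\|=a$. Thus $W^0\succ0$, and (8) gives $\det W^0\ge(1-a^2)\prod_l d_l$. Restricted optimality gives, for $i\ne j$ in $C$,
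$$\Theta_{ij}(W_{ij}-S_{ij})\ge\lambda_1|\Theta_{ij}|\ge\Theta_{ij}(W^0_{ij}-S_{ij}).$$
Hence $\operatorname{tr}(\Theta W^0)\le\operatorname{tr}(\Theta W)=|C|$. The eigenvalues of $\Theta W^0$ are positive, so the AM–GM inequality yields $\det W^0\le\det W$. The Fischer and Hadamard inequalities give
$$\det W\le\Big(1-\frac{W_{ij}^2}{d_id_j}\Big)\prod_ld_l.$$
Combining the three determinant bounds, $|W_{ij}|\le a\sqrt{d_id_j}\le\rho_{ij}$. ∎

**The conditions.** The function $\phi$ is nondecreasing in the magnitude of each coordinate. By Lemma 1, (6) implies (5), and hence feasibility. Under (4), critical pairs have $\rho_{ij}=0$, so (6) holds.

**Minimality.** The values $\rho$ never decrease when a partition becomes coarser. Let $\mathcal Q$ satisfy (6), and suppose the current partition refines $\mathcal Q$. The next processed pair then violates the inequality in (6) for $\mathcal Q$ as well, so it is not critical for $\mathcal Q$. Every resulting merge therefore stays inside a block of $\mathcal Q$. By induction, $\mathcal A\preccurlyeq\mathcal Q$. At termination, processed pairs are not critical and all other pairs satisfy the inequality. So $\mathcal A$ satisfies (6).

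**Cost.** Store $a^2$ for each block, $\phi(|S_{ij}|+\rho_{ij})^2$ for each pair, and a queue of unprocessed violating pairs. When $C$ and $C'$ merge, updating $a^2$, the labels and the cross pairs costs $O(|C||C'|+\log p)$. This sums to $O(p^2)$ per class. The pairs inside an old block are revisited only when their value of $\bar a$ increases. This happens $O(\log p)$ times per pair and class, at constant cost each time. Each pair is processed at most once, at a further cost $O(K)$. ∎

### B Proof of Theorem 3

Reflections of proximal maps are nonexpansive, so $Q$ is nonexpansive. We also use the following standard comparison.

**Lemma 2.** *Let $X,X'$ be symmetric $n\times n$ matrices. Suppose $|f(x)-g(y)|\le q|x-y|+e$ for all eigenvalues $x$ of $X$ and $y$ of $X'$. Then $\|f(X)-g(X')\|\le q\|X-X'\|+e\sqrt n$.*

*Proof.* In orthonormal eigenbases $(u_a)$ and $(v_l)$,
$$\|f(X)-g(X')\|^2=\sum_{a,l}(f(x_a)-g(y_l))^2\langle u_a,v_l\rangle^2.$$
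The same formula holds for $\|X-X'\|^2$, and the weights $\langle u_a,v_l\rangle^2$ sum to $n$. Apply Minkowski's inequality. ∎

In particular, $R$ is nonexpansive. On tuples of spectral norm at most $L$, its Lipschitz constant is at most
$$\frac{L}{\sqrt{L^2+4}}\le1-\frac2{L^2+4}.\tag{9}$$

#### B.1 Correctness

**Lemma 3.** *Let $Z$ be symmetric and $\tau=(\|Z\|+3)^2\|Z-Q(R(Z))\|$. Then $\tau\le2(\|Z\|+3)^2\|Z-\hat Z\|$. If $\tau\le1$, then $\|Z-\hat Z\|\le\tau$.*

*Proof.* The first claim holds because $Q\circ R$ is nonexpansive and fixes $\hat Z$.

For the second, consider the closed ball of radius $\tau$ about $Z$. By (9) with $L=\|Z\|+1$, the map $Q\circ R$ has Lipschitz constant at most $q=1-(\|Z\|+3)^{-2}$ on this ball. It moves the center by $(1-q)\tau$. So it maps the ball into itself and has a fixed point $Z'$ there.

The tuples $\Theta'=(R(Z')+Z')/2$ and $W'=(R(Z')-Z')/2$ are positive definite and mutually inverse. The fixed point equation reads $\Theta'=\operatorname{prox}_P(\Theta'+W'-S)$, which is (2). Thus $Z'=\hat Z$. ∎

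Consider any trial that ends with $\tau\le1$, whatever its guesses and random choices. By Lemma 3, $\|Z-\hat Z\|\le\tau$ and $\|Y-\hat Y\|\le\tau$. The positive definite tuple $\Theta$ is therefore within $\tau$ of $\hat\Theta$. Every score is also within $\tau$ of its value at $\hat Y$, so
$$\boxplus_{2\tau}\preccurlyeq\mathcal L\preccurlyeq\boxplus\preccurlyeq\mathcal U\preccurlyeq\boxplus_{-2\tau}.\tag{10}$$
This proves the correctness claims in (a) and (b). It also shows that $\mathcal L=\mathcal U$ whenever $2\tau<\delta$.

#### B.2 One round

Assume now that $\bar\kappa\ge\kappa$, $\bar m\ge m$ and $\bar s\ge s$. The eigenvalues of $\hat Z$ have the form $x-1/x$ with $1/\kappa\le x\le\kappa$, so $\|\hat Z\|_{\rm op}\le\bar\kappa$. Put $\nu=2^{-N}\sqrt{Kp}$. In this subsection, $\tilde O$ hides powers of $N$ and $\log(2\bar\kappa Kp)$.

**Lemma 4.** *For every $Z$, we have $\|\Psi(Z)\|_{\rm op}\le B$ and*
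$$\|G(Z)-\hat Y\|\le(1-\gamma)\big(\|Z-\hat Z\|+2\bar\kappa\nu\big).$$

*Proof.* Let $\psi(x)=x\big(1-(x^2/(x^2+c^2))^N\big)$ and $D(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Then $\psi(D(Z))=D(\Psi(Z))$. Bernoulli's inequality gives $|\psi(x)|\le\min\{|x|,Nc^2/|x|\}\le B$, which proves the first claim.

Let $|y|\le\bar\kappa=c/2$. If $|x|\le c$, then $|\psi(x)-x|\le c2^{-N}$. If $|x|>c$, then $\psi(x)$ lies between $0$ and $x$, so $|\psi(x)-y|\le\max\{|y|,|x-y|\}=|x-y|$. In both cases
$$|\psi(x)-y|\le|x-y|+c2^{-N}.$$
Apply Lemma 2 to the direct sums over the classes of $D(Z)$ and $D(\hat Z)$, and divide by $\sqrt2$. This gives $\|\Psi(Z)-\hat Z\|\le\|Z-\hat Z\|+c\nu$. Symmetrization increases neither this distance nor the spectral norm. Now use (9) with $L=B$. ∎

**Lemma 5.** *Let $Z$ be a single matrix with $z$ nonzero entries and columns of norm at most $\bar\kappa$. Given $v$ and $\zeta,\pi\in(0,1/2]$, one can compute $G(Z)v$ to within $\zeta\|v\|$, with failure probability at most $\pi$. The expected cost is $\tilde O(\bar\kappa^2(z+p))$ times a fixed power of $\log(1/(\zeta\pi))$.*

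*Proof.* The matrix $A=Z^\top Z+c^2I$ has eigenvalues in $[4\bar\kappa^2,(p+4)\bar\kappa^2]$ and diagonal entries at most $5\bar\kappa^2$. Solve $Ax=v$ from $x=0$ by exact minimization along uniformly random coordinates [11]. If $e$ is the current error, one step decreases $e^\top Ae$ in expectation by
$$\frac1p\sum_i\frac{(Ae)_i^2}{A_{ii}}\ge\frac4{5p}\,e^\top Ae.$$
If $Zx$ is maintained, a step reads one column and has expected cost $O(1+z/p)$. By Markov's inequality, we can therefore apply $U=I-c^2A^{-1}$ with error $\zeta'\|v\|$ and failure probability $\pi'$, at expected cost $O\big((z+p)\log(p/(\zeta'\pi'))\big)$.

Since $\Psi=Z(I-U^N)$ and $\Psi^\top=(I-U^N)Z^\top$, a product with $X=\operatorname{sym}\Psi$ needs $2N$ applications of $U$ and two sparse products. Next,
$$G(Z)=\sqrt{2/\gamma}\,(I-F)^{1/2},\qquad F=\tfrac\gamma2(B^2I-X^2).$$
By Lemma 4, the spectrum of $F$ lies in $[0,1-2\gamma]$. The nonconstant coefficients of the binomial series of $\sqrt{1-x}$ have absolute sum 1. Truncating at degree $O(\gamma^{-1}\log(1/(\gamma\zeta)))$ thus changes $G(Z)$ by at most $\zeta/2$ in spectral norm.

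It remains to control the inexact products. If a matrix of norm at most 1 is applied with error $\zeta'$ relative to its input, its $l$-th power is applied with relative error at most $(1+\zeta')^l-1$. This covers the powers of $U$ and $F$. The other factors satisfy $\|Z\|_{\rm op}\le\bar\kappa\sqrt p$ and $\|X\|_{\rm op}\le B$. So it suffices to take $1/\zeta'$ and $1/\pi'$ polynomial in $p,\bar\kappa,N,1/\zeta,1/\pi$. Since $1/\gamma=O(\bar\kappa^2N)$, the cost follows. ∎

The next lemma is a form of the enlarged-support principle of [10].

**Lemma 6.** *Let $x^*$ have support $I^*$ of size at most $n$. Let $x_I$ keep the $r\ge n(1+\eta^{-2})$ entries of $x$ of largest magnitude, indexed by $I$. Then*
$$\|x_I-x^*\|\le(1+\eta)\,\|(x-x^*)_{I\cup I^*}\|.$$

*Proof.* The claim is trivial if all entries are kept. Otherwise write $x_I-x^*=(x-x^*)_{I\cup I^*}-x_{I^*\setminus I}$. The set $I\setminus I^*$ has at least $r-n$ elements, and each of its entries is at least as large in magnitude as any discarded entry. Hence
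$$\|x_{I^*\setminus I}\|^2\le\frac n{r-n}\|x_{I\setminus I^*}\|^2\le\eta^2\|(x-x^*)_{I\cup I^*}\|^2.\qquad∎$$

**Lemma 7.** *Step 1 can be implemented with $\tilde O(b)$ products from Lemma 5 per class and $\tilde O(Kp^2)$ further operations. Given $Z$, with probability at least $1-1/(16T)$,*
$$\|Y-\hat Y\|\le(1+\eta)^2\|G(Z)-\hat Y\|+2\nu.$$

*Proof.* Independently give each index $j$ a uniform bucket $H(j)\in\{1,\dots,b\}$ and a uniform sign $\chi_j$. Let $v_a$ be the signed indicator vector of bucket $a$. In each class, estimate $G_{ij}$ by $\chi_j(Gv_{H(j)})_i$.

Fix a row $g$ of $G$ and the corresponding row $g^*$ of $\hat Y$, and let $e=\|g-g^*\|$. With probability at least $1-\bar m/b\ge15/16$, no index of $\operatorname{supp}g^*\setminus\{j\}$ shares the bucket of $j$. The indices outside $\operatorname{supp}g^*\cup\{j\}$ contribute an error of mean zero and variance at most $e^2/b$. By Chebyshev's inequality, the estimate is within $4e/\sqrt b$ of $g_j$ with probability at least $7/8$.

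Take the median of $O(\log(2KpT))$ independent repetitions. By Hoeffding's inequality, the bound then holds for all entries of all classes, except with probability $1/(32T)$. Compute the products by Lemma 5 with $\zeta=2^{-N}/p$ and total failure probability at most $1/(32T)$. Since $\|v_a\|\le\sqrt p$, this changes each median by at most $2^{-N}/\sqrt p$.

By Lemma 6, the truncated row differs from $g^*$ by at most
$$(1+\eta)\Big(e+4e\sqrt{(r+\bar m)/b}+2^{-N}\Big)\le(1+\eta)^2e+2\cdot2^{-N}.$$
Minkowski's inequality over the $Kp$ rows finishes the proof. ∎

#### B.3 Running time

Let $e_t=\|Z-\hat Z\|$ after $t$ rounds. With probability at least $15/16$, the bound of Lemma 7 holds in every round. We analyze the error on this event.

Symmetrization does not increase the distance to $\hat Y$, and $Q$ is nonexpansive with $Q(\hat Y)=\hat Z$. By Lemma 6, the truncation in step 2 loses a factor of at most $1+\eta$. Step 3 is a projection onto a convex set containing $\hat Z$. Lemmas 4 and 7 therefore give
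$$e_{t+1}\le(1+\eta)^3(1-\gamma)(e_t+2\bar\kappa\nu)+2(1+\eta)\nu\le\exp(-\gamma/2)\,e_t+6\bar\kappa\nu.$$
Since $e_0\le\bar\kappa\sqrt{Kp}$ and $1-\exp(-\gamma/2)\ge\gamma/4$,
$$e_T\le\bar\kappa\nu+24\bar\kappa\nu/\gamma\le\xi.$$

Step 4 thus removes every entry outside the true blocks. Inside them it changes at most $s$ entries, each by at most $\xi$. Afterwards $\|Z-\hat Z\|\le(1+\sqrt s)\xi$, and the eigendecompositions in step 5 cost $O(\sum_k\sum_{C\in\boxplus^{(k)}}|C|^3)=O(ms)$. Step 3 also ensures $\|Z\|\le\bar\kappa\sqrt{Kp}$. By Lemma 3,
$$\tau\le2(\bar\kappa\sqrt{Kp}+3)^2(1+\sqrt s)\,\xi.$$
Choose the three guesses at most twice their true values. The right side is then at most $\varepsilon/2$ for some power of two $N=O(\log(2\kappa Kp/\varepsilon))$.

For this quadruple,
$$T=\tilde O(\kappa^2),\qquad b=\tilde O(\kappa^8m),\qquad r'+Kp=\tilde O(\kappa^4s).$$
Every iterate has at most $r'$ nonzero entries in total and columns of norm at most $\bar\kappa$, whether or not the estimates succeed. By Lemmas 5 and 7, a round has expected cost $\tilde O\big(Kp^2+b\kappa^2(r'+Kp)\big)$. The expected cost of all rounds is therefore bounded by (7).

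By Markov's inequality, there is an $\ell_0$, with $2^{\ell_0}$ bounded by (7), such that this trial occurs in every stage $\ell\ge\ell_0$ and finishes there with $\tau\le\varepsilon/2$ with probability at least $7/8$. The stages are independent, and stage $\ell$ costs $O(\ell^42^\ell)$. The expected total cost is
$$O\Big(\sum_{j\ge0}8^{-j}(\ell_0+j)^42^{\ell_0+j}\Big)=O(\ell_0^42^{\ell_0}).$$
This proves (a). With $\varepsilon=\delta/2$, a successful trial has $2\tau<\delta$, so (10) proves (b). ∎

### C Proof of Theorem 4

We first show that, with the other coordinates fixed, $y_k\mapsto\sigma_k(y)$ has finitely many zeros.

For the group penalty, a zero has either $|y_k|=\lambda_1$, or $|y_k|>\lambda_1$ and $\phi(y)=\lambda_2$. This allows at most four values.

For a fused penalty, increase $y_k$ by $t>0$, and let $\Delta$ be the change in $\operatorname{prox}_{\lambda_2J}(y)$. Adding a constant to all coordinates does not change $J$, so this proximal map preserves coordinate sums. Hence $\Delta\ne0$. Firm nonexpansiveness gives $t\Delta_k\ge\|\Delta\|^2>0$. The $k$-th coordinate is thus strictly increasing, and there are at most two zeros.

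After centering, $S^{(k)}=X^{(k)\top}X^{(k)}/n_k$, where the matrices $X^{(k)}\in\mathbb R^{(n_k-1)\times p}$ have a joint density. By absolute continuity, we may assume that their entries are independent standard normals.

If $\delta=0$, there are a partition $\mathcal P$ (namely $\boxplus$), a class $k$, and a pair $i,j$ separated in that class, such that
$$\sigma_k\big(\Theta^{\mathcal P}_{ij}+W^{\mathcal P}_{ij}-S_{ij}\big)=0.\tag{11}$$
There are finitely many choices of $(\mathcal P,k,i,j)$, so fix one. Multiply the columns of $X^{(k)}$ in the block of $i$ by a common, independent, Haar-distributed orthogonal matrix $O$. This preserves the law of the data. It leaves the other classes and all within-block covariances unchanged, and hence also $\Theta^{\mathcal P}$ and $W^{\mathcal P}$.

In (11), only $S^{(k)}_{ij}$ changes. It becomes $\langle Ox_i,x_j\rangle/n_k$, where the columns $x_i,x_j$ are almost surely nonzero. Given the data, this variable has no atoms, because $n_k-1\ge2$. Since only finitely many of its values satisfy (11), that event has probability zero. ∎

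### D Proof of Theorem 5

**(a)** Let the three parts be $V_1,V_2,V_3$. Let $M$ be the adjacency matrix of the edges meeting $V_2$, and $E$ that of the edges between $V_1$ and $V_3$. The graph has a triangle exactly when $(M^2)_{ij}\ge1$ for some edge $ij$ of $E$. Set $\lambda_1=\lambda_2=\lambda=1/(10p)$, $u=p^{-4}$, and
$$S^{(1)}=(1-\lambda_0)I+(2\lambda+u)M-\big(\tfrac85\lambda-\tfrac12u^2\big)E,\qquad S^{(2)}=(1-\lambda_0)I+\tfrac95\lambda E.$$
Both matrices are diagonally dominant. Let $\mathcal P$ have one block in class 1 and singletons in class 2. Then $\hat\Theta^{(2)}$ is diagonal exactly when $\mathcal P$ is feasible.

Let $W=I+\Delta$ maximize the determinant among positive definite matrices with unit diagonal and the value $u$ on the edges of $M$. A maximizer exists because this set is bounded and contains $I+uM$. By stationarity, the off-diagonal entries of $W^{-1}$ vanish outside $M$.

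We have $\|uM\|\le p^{-3}$. Since $\operatorname{tr}\Delta=0$, inequality (8) shows that the eigenvalues $\mu$ of $\Delta$ satisfy
$$\sum_\mu\big(\mu-\log(1+\mu)\big)=-\log\det W\le-\log\det(I+uM)=O(p^{-6}).$$
Each summand is at least $\frac13\min\{\mu^2,\frac14\}$, so $\|\Delta\|=O(p^{-3})$. Thus $W^{-1}=I-\Delta+\Delta^2+O(p^{-9})$ in Frobenius norm. The zeros of $W^{-1}$ now give $\|\Delta-uM\|=O(p^{-6})$, and hence $\Delta^2=u^2M^2+O(p^{-9})$. Consequently, for $i\ne j$,
$$W_{ij}=u^2\big((M^2)_{ij}+O(1/p)\big)\ \text{ outside }M,\qquad(W^{-1})_{ij}=-u+O(p^{-6})\ \text{ on }M.\tag{12}$$

On the edges of $M$, we have $W_{ij}-S^{(1)}_{ij}=-2\lambda$ and $(W^{-1})_{ij}<0$. On the other pairs, $|W_{ij}-S^{(1)}_{ij}|\le2\lambda$. These are the restricted optimality conditions, so $W^{\mathcal P}=(W,I)$.

The critical pairs are the edges of $E$, and there
$$\phi(S_{ij}-W^{\mathcal P}_{ij})^2=\big(\tfrac35\lambda+W_{ij}-\tfrac12u^2\big)^2+\big(\tfrac45\lambda\big)^2.$$
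By Theorem 1, $\mathcal P$ is feasible exactly when $W_{ij}\le u^2/2$ on all of these edges. By (12), this holds exactly when there is no triangle.

In that case $\hat W=(W,I)$. So $\kappa\le2$, and the blocks of class 1 are the components of $M$. The scores at $\hat Y$ are as follows.

- On an edge of $M$, they are $|(W^{-1})_{ij}|\ge u/2$ in class 1 and $-\lambda$ in class 2.
- On an edge of $E$, we have $W_{ij}\le u^2/4$ and hence $\phi^2\le\lambda^2-\lambda u^2/4$. Both scores are at most $-u^2/8$.
- On all other pairs, both scores equal $-\lambda$.

Therefore $\delta\ge u^2/8=p^{-8}/8$.

**(b)** We use the standard splitting of triangle detection into small subproblems, as in [17]. Divide the $n$ vertices into $O(n^{1-\alpha})$ groups of size at most $n^\alpha/3$. For each triple of groups, with repetition allowed, form the tripartite graph on disjoint copies of the three groups. The original graph has a triangle exactly when one of these $O(n^{3-3\alpha})$ graphs does.

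Pack them as disjoint unions into $O(n^{2-2\alpha})$ graphs on $p=n$ vertices, padding with isolated vertices. Apply (a) to each graph and run the assumed algorithm. If there is no triangle, all instances satisfy the stated bounds. The expected total time, including their construction, is then
$$O\big(n^{2-2\alpha}(n^2+n^{1+2\alpha-\beta})\big)=O(n^{3-\beta}).$$
Report a triangle if some $\boxplus^{(2)}$ has a non-singleton block, or if the time exceeds three times this bound. A triangle is never missed, and by Markov's inequality a false report has probability at most $1/3$. ∎
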